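# Testing a large Gaussian network from k + 3 samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A directed acyclic network on $p$ Gaussian variables, each with at most $k$ parents, is to be tested against data. The means, variances and edge weights are unknown and unrestricted, the number $n$ of samples is fixed, and $p\to\infty$. We show that $k+3$ samples suffice to detect, with vanishing Type I and Type II error probabilities, every departure whose mean squared residual correlation is bounded away from zero. With $k+2$ samples no test beats guessing against all such departures, whenever a positive fraction of the nodes have $k$ parents. From $k+8$ samples on, we find the exact detection boundary for every network: the sum of the squared residual correlations must be of larger order than $p$. The proof rests on an anti-concentration theorem for the residual directions of arbitrarily dependent Gaussian regressions.**

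## I. Introduction

A proposed gene regulatory network may have tens of thousands of nodes, while only a few expression profiles are available to check it. Bassi and Hero [1] give this example to motivate the regime in which $p\to\infty$ and $n$ is fixed. They then treat the network without edges, by testing the U-scores of [2] for uniformity on the sphere. A network with edges is harder. It has a number of unknown weights proportional to $p$, which in general cannot be estimated consistently, and it can itself make all the variables strongly correlated.

This work determines when such a network can be tested. Departure from the network is measured by the sum $\Delta$ of the squared correlations that remain after each variable is regressed on its proposed parents. For networks with at most $k$ parents per node we prove two results.

- Consistent testing against $\Delta\ge\gamma p^2$, for every $\gamma>0$, is possible if and only if all but $o(p)$ nodes have at most $n-3$ parents (Theorem 3).
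- If $n\ge k+8$, consistent testing against $\Delta\ge t_p$ is possible if and only if $t_p/p\to\infty$ (Theorem 4).

Neither result restricts the edge weights, the out-degrees, the condition number or the form of the alternative.

Goodness-of-fit tests for Gaussian graphical models appear in [3], [4], [5]. The closest work is that of Lin, Li, Tian and Huang [5]. They obtain tests of exact level by rotating regression residuals, and observe that the rotation almost surely moves a variable when $n$ is at least its degree plus three. Their power theory for dense alternatives uses the same Frobenius separation as ours, which Cai and Ma [6] had studied for the identity covariance. That theory requires $n$ to grow in proportion to $p$, and covers graphs made of one clique joined to an independent set. There all the relevant regressions share their regressors, so the problem reduces to testing independence. We know of no earlier minimax consistency result for general networks at fixed $n$.

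Our statistic is a version of Bingham's [7] for residual directions. The difficulty lies in its power. Its mean is zero under every alternative, and with $n$ fixed it need not concentrate, so we must show that it is rarely small. We do this by identifying its divergence with the derivative of a log-likelihood. After a suitable averaging, the sign of that derivative follows from Śniady's comparison theorem for singular values [8], [9].

Section II defines the statistic and proves the anti-concentration theorem. Section III derives the testing results, including those for undirected networks. The supporting lemmas are in the Appendix.

## II. The geometry of residual correlation

Let $X$ be Gaussian in $\mathbb R^p$, with unknown mean and positive definite covariance $\Sigma$. Let $\mathcal G$ be a directed acyclic graph in which node $i$ has parent set $\mathrm{pa}(i)$, of size $k_i$. The norm $\|\cdot\|$ is the Frobenius norm.

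### A. Residual scores

*Residual correlation:* Let $W=(w_{ij})$ be the correlation matrix of the variables $X_i-\mathbb E[X_i\mid X_{\mathrm{pa}(i)}]$, and put
$$\Delta(\Sigma)=\sum_{i\ne j}w_{ij}^2 .$$
The law of $X$ factorizes according to $\mathcal G$ exactly when these residuals are independent, that is, when $\Delta=0$.

*Scores:* Put $d=n-1$. As in [2], multiply the data matrix by a $d\times n$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1$. The result $\mathbb X=(x_1,\dots,x_p)$ has $d$ independent $N(0,\Sigma)$ rows.

Put $m_i=d-k_i$, and call node $i$ *saturated* if $m_i\le1$, that is, if $k_i\ge n-2$. For an unsaturated node, let $P_i$ project $\mathbb R^d$ onto the orthogonal complement of the parent columns. The residual score of the node is $u_i=P_ix_i/|P_ix_i|$. For a node without parents this is the U-score.

*Standard form:* Write $\mathbb X=G\Sigma^{1/2}$, with $G$ a $d\times p$ standard Gaussian matrix. Apply Gram–Schmidt to the columns of $\Sigma^{1/2}$ indexed first by $\mathrm{pa}(i)$ and then by $i$. This gives a $p\times(k_i+1)$ matrix $V_i=(z_i,e_i)$ with orthonormal columns, of which $e_i$ is the last. Then $w_{ij}=\langle e_i,e_j\rangle$, and $Y_i=GV_i=(Z_i,\varepsilon_i)$ is standard Gaussian.

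For a full-rank $d\times(k+1)$ matrix $Y=(Z,\varepsilon)$ with $m=d-k\ge2$, let $P$ project onto the complement of the columns of $Z$. Define
$$u=\frac{P\varepsilon}{|P\varepsilon|},\qquad \Phi(Y)=\frac{uu^T-P/m}{m-1},\qquad \ell(Y)=\log|P\varepsilon| .$$
At $Y=Y_i$, the quantities $P$ and $u$ equal $P_i$ and $u_i$. Hence, for a set $\mathcal I$ of unsaturated nodes, the $d\times d$ matrix
$$M=\sum_{i\in\mathcal I}\Phi(Y_i)=\sum_{i\in\mathcal I}\frac{u_iu_i^T-P_i/m_i}{m_i-1}\tag{1}$$
is a statistic. For fixed $n$ it is computed in $O(p)$ operations.

### B. Statistical properties

**Proposition 1.** *If $\Delta=0$, then $\mathbb P(\|M\|>\tau\sqrt p)\le2e^{-\tau^2}$ for all $\tau>0$.*

*Proof:* Order the nodes so that parents precede children. Given the earlier columns, $u_i$ is uniform on the unit sphere of the range of $P_i$. The summands of (1) are therefore martingale differences, of squared norm $1/(m_i(m_i-1))\le1/2$. A Hilbert space martingale with increments bounded by $c_i$ exceeds $r$ in norm with probability at most $2\exp(-r^2/(2\sum c_i^2))$ [10, Thm. 3.5]. ■

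The next result holds for arbitrary matrices $V_i$ with orthonormal columns, whether or not they come from a graph. Put
$$S=\sum_{i\in\mathcal I}e_ie_i^T,\qquad s=\|S\|=\Big(\sum_{i,j\in\mathcal I}w_{ij}^2\Big)^{1/2}.$$

**Theorem 2.** *Let $\mathcal I$ be nonempty, and suppose that either*

*(a) $m_i\ge2$ for all $i\in\mathcal I$, and $s\ge\gamma|\mathcal I|$ for some $\gamma>0$; or*

*(b) $m_i\ge7$ for all $i\in\mathcal I$.*

*For every $\beta>0$ there is $\delta>0$, depending only on $d$, $\beta$ and, in case (a), $\gamma$, such that*
$$\mathbb P(\|M\|\le\delta s)\le\beta .$$

*Proof:* Here and in the Appendix, sums over nodes run over $\mathcal I$, and constants may depend on $d$ and, in case (a), on $\gamma$. For a symmetric $p\times p$ matrix $K$ and a $d\times d$ matrix $A$, define
$$\partial_{A,K}F(G)=\frac{d}{dt}F(G+tAGK)\Big|_{t=0}.$$
With $E_{ab}$ the matrix units, set
$$J_K=\sum_{a,b}\|\partial_{E_{ab},K}M\|,\qquad D_K=\sum_i\partial_{I,K}\,\ell(Y_i).$$
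Lemma 7 gives the divergence identity
$$\sum_{a,b}\partial_{E_{ab},K}M_{ab}=D_K.\tag{2}$$

For $0<\delta<1$, choose a smooth function $\chi$ of $d\times d$ matrices, with values in $[0,1]$, equal to $1$ for $\|x\|\le\delta s$ and to $0$ for $\|x\|\ge\sqrt\delta\,s$. Interpolating in $\log\|x\|$, we can ensure that $\|x\|\,\|\nabla\chi(x)\|\le4/\log(1/\delta)$.

Gaussian integration by parts, justified by Lemma 7, gives
$$\mathbb E\sum_{a,b}\partial_{E_{ab},K}\big[\chi(M)M_{ab}\big]=\mathbb E\,\chi(M)\big\langle M,\;GKG^T-(\operatorname{tr}K)I\big\rangle .$$
Each entry of $GKG^T$ has variance at most $2\|K\|^2$. Expanding the left side and using (2), we obtain
$$\mathbb E[\chi(M)D_K]\le2d\sqrt\delta\,s\|K\|+\frac{4\,\mathbb EJ_K}{\log(1/\delta)}.\tag{3}$$

It remains to choose $K$. For an orthogonal projection $K$, put $K^\perp=I-K$, $\omega_i=|Ke_i|^2$ and $\mu=\sum_i\omega_i=\operatorname{tr}(KS)$. For $0<\eta\le1$, call $K$ *$\eta$-regular* if
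$$\|K^\perp SK^\perp\|\le\eta\mu,\tag{4}$$
$$\Big\|K^\perp\sum_i\omega_iV_iV_i^T\,K^\perp\Big\|_{\rm op}\le\eta\mu.\tag{5}$$
The Gram matrix of the $e_i$ is the sum of the Gram matrices of the $Ke_i$ and of the $K^\perp e_i$. So (4) implies $s\le2\mu$.

Suppose that $\mathbb P(\|M\|\le\delta s)>\beta$, and let $K$ be $\eta$-regular. Call a node good if $\omega_i\ge\gamma/4$ in case (a), and call every node good in case (b). Since $\gamma|\mathcal I|/4\le s/4\le\mu/2$ in case (a), the good nodes always carry at least half of $\mu$.

By Lemma 11, the variables $\bar D_i=\mathbb E[\partial_{I,K}\ell(Y_i)\mid GK]$ are nonnegative. The same lemma gives $c>0$, independent of $\eta$ and $\delta$, such that $\mathbb P(\bar D_i<c\,\omega_i)\le\beta/2$ for every good node. Therefore
$$\mathbb E\Big[\chi(M)\sum_i\bar D_i\Big]\ge c\beta\mu/4 .$$
Put $\zeta=c\beta/8$, and choose $\eta$ from Lemma 9. Every $\eta$-regular $K$ then satisfies
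$$\mathbb E[\chi(M)D_K]\ge\zeta\operatorname{tr}(KS),\qquad \mathbb EJ_K\le C\operatorname{tr}(KS).\tag{6}$$

Both inequalities pass to nonnegative combinations of such projections. Lemma 10 supplies a nonzero combination with $s\|K\|\le C_\eta\operatorname{tr}(KS)$. Inserting it in (3) and (6) gives
$$\zeta\le2dC_\eta\sqrt\delta+4C/\log(1/\delta).$$
This is false for sufficiently small $\delta$. ■

## III. Network testing

For $t>0$, the hypotheses are
$$\mathcal H_0:\ \Delta(\Sigma)=0,\qquad \mathcal H_1:\ \Delta(\Sigma)\ge t .$$
Let $\mathcal R(t)$ be the infimum, over all tests based on $n$ samples, of the largest Type I error probability plus the largest Type II error probability. Throughout, $n\ge2$ and $k$ are fixed, and for each $p$ a graph with at most $k$ parents per node is given. Our test takes $\mathcal I$ to be the set of all unsaturated nodes, and rejects when
$$\|M\|>\tau\sqrt p.\tag{7}$$

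Two observations serve the lower bounds. First, under a $N(0,T^2I)$ prior on the mean, the sample mean becomes uninformative in total variation as $T\to\infty$. So it suffices to consider tests based on $\mathbb X$. Second, greedy colouring in an order where parents precede children uses at most $k+1$ colours. So any $b$ nodes include $\lceil b/(k+1)\rceil$ pairwise nonadjacent ones.

### A. The number of samples

**Theorem 3.** *Let $b_p$ be the number of nodes with at least $n-2$ parents.*

*(i) If $b_p=o(p)$, then $\mathcal R(\gamma p^2)\to0$ for every $\gamma\in(0,1)$. The test (7) with $\tau=p^{1/4}$ achieves this.*

*(ii) For every $p$, $\mathcal R(t)=1$ whenever $t\le h(h-1)/4$, where $h=\lceil b_p/(k+1)\rceil$.*

*Thus $\mathcal R(\gamma p^2)\to0$ for every $\gamma$ if and only if $b_p=o(p)$. If the fraction of nodes with $k$ parents is bounded away from zero, this holds if and only if $n\ge k+3$.*

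*Proof:* (i) Proposition 1 controls the Type I error. Under $\mathcal H_1$ we have $s^2\ge\gamma p^2-2b_pp\ge\gamma p^2/2$ for large $p$. Since $\tau\sqrt p=o(s)$, Theorem 2(a) shows that the Type II error tends to zero uniformly.

(ii) Choose a set $\mathcal A$ of $h$ pairwise nonadjacent saturated nodes. Let the variables outside $\mathcal A$, together with auxiliary variables $f$ and $\xi_i$, be independent standard Gaussians. For $i\in\mathcal A$ put
$$X_i=\theta_i^TX_{\mathrm{pa}(i)}+\sigma_iy_i .$$
The choice $y_i=\xi_i$ gives $\Delta=0$. The choice $y_i=(f+\xi_i)/\sqrt2$ gives $\Delta=h(h-1)/4$.

Use the same independent priors in both cases: $\theta_i\sim N(0,T^2I)$, $\log|\sigma_i|$ uniform on $[0,L]$, and a uniform sign for $\sigma_i$. These approximate invariant priors, as in the Hunt–Stein argument.

Condition on the columns outside $\mathcal A$ and on the sample columns $\mathbf y_i\in\mathbb R^d$. The parent columns of $i\in\mathcal A$ span a subspace of codimension at most one. Let $\nu_i$ be a unit normal to it, or $0$ if the codimension is zero.

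As $T\to\infty$, deleting the component of $\sigma_i\mathbf y_i$ in this subspace changes the law of $x_i$ by $o(1)$ in total variation. What remains is $\sigma_i\langle\mathbf y_i,\nu_i\rangle\nu_i$. As $L\to\infty$, multiplication by a fixed nonzero number changes the law of $\sigma_i$ by $o(1)$.

By dominated convergence, both mixtures are therefore within $o(1)$ of the law in which $x_i=\mathbb X_{\mathrm{pa}(i)}\theta_i+\sigma_i\nu_i$. Hence $\mathcal R(t)=1$. ■

### B. The detection boundary

**Theorem 4.** *If $n\ge k+8$, then $\mathcal R(t_p)\to0$ if and only if $t_p/p\to\infty$. The test (7) with $\tau=(t_p/p)^{1/4}$ achieves this. The condition $t_p/p\to\infty$ is necessary for every fixed $n$.*

*Proof:* If $n\ge k+8$, all $m_i$ are at least $7$, and $s^2\ge t_p$ under $\mathcal H_1$. Since $\tau\to\infty$ and $\tau\sqrt p=o(s)$, sufficiency follows from Proposition 1 and Theorem 2(b).

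For necessity, pass to a subsequence on which $t_p/p$ is bounded. Choose a set $\mathcal A$ of $h\ge p/(k+1)$ pairwise nonadjacent nodes, and a constant $L$ with $t_p\le(L-2)h$. Put $r=\lfloor h/L\rfloor$, and let $U$ be an $r\times h$ matrix of independent $N(0,1/r)$ entries. Give $X_{\mathcal A}$ the covariance $U^TU+\vartheta I$, and let all other variables be independent standard Gaussians.

The block of $W$ on $\mathcal A$ is the correlation matrix of $X_{\mathcal A}$. As $\vartheta\downarrow0$ it tends to a matrix of trace $h$ and rank at most $r$, whose squared norm is at least $h^2/r\ge Lh$. So for small $\vartheta$ we have $\Delta\ge t_p$ with prior probability at least $1-1/p$.

The data on $\mathcal A$ can be written $G_0U+\sqrt\vartheta\,G_1$, with $G_0,G_1$ standard Gaussian. Given $G_0$, the columns are independent $N(0,B+\vartheta I)$, where $B=G_0G_0^T/r$. Compare this with the null law in which they are $N(0,(1+\vartheta)I)$. By convexity and data processing, the Kullback–Leibler divergence is at most
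$$\frac h2\,\mathbb E[\operatorname{tr}B-d-\log\det B]=-\frac h2\sum_{j=0}^{d-1}\mathbb E\log\frac{\chi^2_{r-j}}r=O(h/r)=O(1).$$
A bounded divergence keeps the sum of the two error probabilities away from zero. ■

For example, suppose that a hidden Gaussian factor has correlation $c_i$ with the $i$-th residual. Then $W\succeq cc^T$, so the factor is detected as soon as $\sum_ic_i^2\gg\sqrt p$.

For $k+3\le n\le k+7$ we attain the same boundary only under a conditioning assumption.

**Proposition 5.** *Let $n\ge k+3$ and $\kappa>1$. Restrict both hypotheses to laws whose residual variances, and the eigenvalues of every $\operatorname{cov}(X_{\mathrm{pa}(i)})$, lie in $[1/\kappa,\kappa]$. Then $\mathcal R(t_p)\to0$ whenever $t_p/p\to\infty$.*

*Proof:* Multiply the $i$-th term of (1) by $\det(\mathbb X_{\mathrm{pa}(i)}^T\mathbb X_{\mathrm{pa}(i)})^2|P_ix_i|^2$. The new statistic is $M^\circ=\sum_ia_i\Phi^\circ(Y_i)$. Here the numbers $a_i$ lie between two positive constants, and
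$$\Phi^\circ(Y)=\det(Z^TZ)^2\,|P\varepsilon|^2\,\Phi(Y)$$
is a polynomial of degree at most $4k+2$. Under $\mathcal H_0$ the terms are martingale differences, so $\mathbb E\|M^\circ\|^2=O(p)$.

The matrix $\Phi^\circ$ is even in $\varepsilon$ and has mean zero given $Z$. Its second Wiener chaos therefore involves $\varepsilon$ alone. By rotational equivariance and tracelessness, that chaos equals $c_m(\varepsilon\varepsilon^T-|\varepsilon|^2I/d)$. Moreover $c_m>0$, because $\mathbb E\,\varepsilon^T\Phi^\circ\varepsilon>0$. Orthogonality of the chaoses gives, for every $\Sigma$ in the class,
$$\mathbb E\|M^\circ\|^2\ge(d^2+d-2)\sum_{i,j}a_ia_jc_{m_i}c_{m_j}w_{ij}^2\ge c\,\Delta .$$
A nonzero Gaussian polynomial $F$ of degree at most $r$ satisfies $\mathbb P(|F|\le\eta\,\mathbb E|F|)\le Cr\eta^{1/r}$ [11]. So rejecting when $\|M^\circ\|^2>\sqrt{pt_p}$ is consistent. ■

### C. Undirected networks

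Now let $\mathcal G$ be undirected, with degrees at most $k$. The null hypothesis is that $\Sigma^{-1}$ is supported on the diagonal and the edges. Define $W$, $\Delta$ and $M$ with neighbours in place of parents, and keep the alternative $\Delta\ge t$. Under the null hypothesis, $\Delta\le kp$.

A graph is *generically globally rigid* in $\mathbb R^r$ if a generic placement of its nodes there is determined, up to congruence, by the edge lengths. Rigidity has been related to the existence of the maximum likelihood estimator [13]. It also obstructs testing.

**Proposition 6.** *(i) If $n\ge k+3$, then $\mathcal R(\gamma p^2)\to0$ for every $\gamma\in(0,1)$. For disjoint unions of $(k+1)$-cliques, $k+3$ cannot be lowered.*

*(ii) If $n\ge k+8$ and $t_p/p\to\infty$, then $\mathcal R(t_p)\to0$.*

*(iii) If $p\ge n\ge3$ and $\mathcal G$ is generically globally rigid in $\mathbb R^{n-2}$, then $\mathcal R(t)=1$ for all $t<p^2/(n+k)-p$.*

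*Proof:* Colour $\mathcal G$ with $k+1$ colours. Under the null hypothesis, given the columns of the other colours, the scores of one colour are independent and uniform on their spheres. The proof of Proposition 1, applied to each colour, gives
$$\mathbb P(\|M\|>\tau\sqrt p)\le2(k+1)e^{-\tau^2/(k+1)}.$$
Theorem 2 applies unchanged, which proves the positive statements. For unions of cliques, use the construction of Theorem 3(ii), with one node of each clique in $\mathcal A$.

For (iii) we use the theorem of Connelly, Gortler and Theran [12]: a generically globally rigid graph has a nonempty open set of super stable placements. Each such placement in $\mathbb R^{d-1}$ has a positive semidefinite stress matrix. This matrix is supported on the diagonal and the edges, and its kernel is the $d$-dimensional span of $\mathbf 1$ and the coordinate vectors of the placement.

Conjugating by positive diagonal matrices, we obtain an open set of $d$-dimensional subspaces $E\subset\mathbb R^p$, each the kernel of a positive semidefinite matrix $\Omega_E$ with this support. By semialgebraic selection, we may shrink the set so that $\Omega_E$ and an orthonormal basis matrix $O_E$ are smooth in $E$. Give $E$ a prior density compactly supported in this set.

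The covariance $(I+\Omega_E/a^2)^{-1}$ satisfies the null hypothesis. Its data have the form $G_0O_E^T+aG_1B(a,E)$, where $G_0,G_1$ are standard Gaussian and $B$ is smooth up to $a=0$. For fixed $G_1$, this map of $(G_0,E)$ converges locally in $C^1$, as $a\to0$, to $(G_0,E)\mapsto G_0O_E^T$. For invertible $G_0$, the limit is a diffeomorphism onto an open subset of $\mathbb R^{d\times p}$. By change of variables, the mixture converges in total variation to the law of $G_0O_E^T$, which has a density.

For the alternative take $\Sigma=O_EO_E^T+a^2(UU^T+\vartheta I)$, where $U$ is a fixed $p\times(k+1)$ matrix with rows in general position. Translation is continuous in $L^1$, so this mixture has the same limit, uniformly in $\vartheta\le1$. For fixed $a$ and $\vartheta\downarrow0$, the matrix $W$ tends, uniformly in $E$, to a correlation matrix of rank at most $d+k+1=n+k$. Hence $\Delta\ge t$ for small $\vartheta$. ■

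## IV. Conclusion

A large Gaussian network can be checked from a number of samples set by its in-degrees alone, and for in-degree $k$ that number is $k+3$. With five more samples, one linear-time test attains the boundary $\Delta\gg p$ for every network and all parameter values. We have not determined whether those five samples can be saved without the assumption of Proposition 5. For undirected graphs, a gap remains between the rigidity obstruction and the sufficient number $k+3$. The proof of Theorem 2 gives no practical value of $\delta$.

## Appendix

The notation is that of Theorem 2 and its proof. The Gaussian Sobolev space with $j$ derivatives in $L^r$ is written $\mathbb D^{j,r}$. Polynomials are dense in it [14].

**Lemma 7.** *If $r>1$ and $jr<m$, then $\ell$ and the entries of $\Phi$ belong to $\mathbb D^{j,r}$. The identity (2) holds almost surely.*

*Proof:* Let $Y^+=(Y^TY)^{-1}Y^T$ and $\Pi_Y=YY^+$. Then
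$$(m-1)\Phi=\Pi_Y-\frac{m-1}m\Pi_Z-\frac Im,\qquad 2\ell=\log\det Y^TY-\log\det Z^TZ.\tag{8}$$
Right multiplication by a fixed invertible matrix preserves $\Pi_Y$ and shifts $\log\det Y^TY$ by a constant. Derivatives can therefore be computed on the compact set of matrices with orthonormal columns. It follows that the derivatives of order $j\ge1$ of $\Phi$ and $\ell$ are $O(\sigma_{\min}(Y)^{-j})$.

Now $\sigma_{\min}(Y)^{-2}\le\operatorname{tr}(Y^TY)^{-1}$, a sum of variables each distributed as $1/\chi^2_m$. This gives the required integrability. The rank-deficient matrices have codimension $m\ge2$, so almost every coordinate line avoids them. The classical derivatives are thus weak derivatives.

For (2), put $T=GKV_i$ and $Y=Y_i$. The derivative of $\Pi_Y$ in the direction $E_{ab}T$ is $(I-\Pi_Y)E_{ab}TY^+$ plus its transpose. Summing its $(a,b)$ entry over $a,b$ gives
$$\operatorname{tr}(I-\Pi_Y)\operatorname{tr}(TY^+)+\operatorname{tr}\big(TY^+(I-\Pi_Y)\big)=(m-1)\operatorname{tr}(Y^+T).$$
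The factor $\operatorname{tr}(Y^+T)$ is the derivative of $\frac12\log\det Y^TY$ in the direction $T$. The same computation holds for $Z$, with $m$ in place of $m-1$. Substituting in (8) and summing over $i$ proves (2). ■

The next bound is a form of the $L^2$ inequality for iterated Gaussian divergences [14].

**Lemma 8.** *Let $h_i(G)\in\mathbb D^{j,2}$. Suppose that every term of the Hermite expansion of $h_i$, in an orthonormal basis of $\mathbb R^p$ containing $e_i$, has degree at least $j$ in $\varepsilon_i$. Then*
$$\mathbb E\Big(\sum_ih_i\Big)^2\le\sum_{i,l}|w_{il}|^j\,\|\nabla^jh_i\|_{L^2}\|\nabla^jh_l\|_{L^2}.$$

*Proof:* Represent the $q$-th chaos of $h_i$ by a symmetric $q$-tensor $T_i$ over $\mathbb R^d\otimes\mathbb R^p$, so that its second moment is $q!\|T_i\|^2$. Split $T_i=\sum_{a\ge j}T_{i,a}$ according to the degree $a$ in $\varepsilon_i$.

Let $\Pi_i$ project each of the first $j$ slots onto $\mathbb R^d\otimes e_i$, and put $\theta_a=\binom aj/\binom qj$. The tensor $\Pi_iT_{i,a}$ has symmetrization $\theta_aT_{i,a}$ and squared norm $\theta_a\|T_{i,a}\|^2$. Hence $T_i'=\sum_a\Pi_iT_{i,a}/\theta_a$ symmetrizes to $T_i$, contains the factor $e_i^{\otimes j}$, and satisfies $\|T_i'\|^2\le\binom qj\|T_i\|^2$. Since symmetrization is a contraction,
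$$\Big\|\sum_iT_i\Big\|^2\le\binom qj\sum_{i,l}|w_{il}|^j\|T_i\|\|T_l\|.$$
Multiply by $q!$, sum over $q$ and apply Cauchy–Schwarz. For each $i$, the sum over $q$ of $\binom qjq!\|T_i\|^2$ equals $\|\nabla^jh_i\|_{L^2}^2/j!$. ■

**Lemma 9.** *Assume (a) or (b) of Theorem 2. Every $\eta$-regular $K$ satisfies $\mathbb EJ_K\le C\mu$, with $C$ independent of $\eta$. For every $\zeta>0$ there is $\eta$, depending only on $\zeta$, $d$ and (in case (a)) $\gamma$, such that every $\eta$-regular $K$ satisfies*
$$\mathbb E\big|D_K-\mathbb E[D_K\mid GK]\big|\le\zeta\mu .$$

*Proof:* There are fewer than $d$ possible values of $k_i$, and we treat the nodes with each value separately. Call $f(Z,\varepsilon)$ *admissible* if it is even in $\varepsilon$ and has mean zero given $Z$. The entries of $\Phi$ are admissible, and so is $\ell-\mathbb E\ell$.

Let $\|\cdot\|_*$ be the norm of $\mathbb D^{1,3/2}$ in case (a), and of $\mathbb D^{3,9/4}$ in case (b). These functions have finite norm by Lemma 7. We first show that, for admissible $f$ and $\|A\|_{\rm op}\le1$,
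$$\mathbb E\Big|\sum_i\partial_{A,K}f(Y_i)\Big|\le C\mu\|f\|_*.\tag{9}$$

In case (a), Hölder's inequality bounds each term by $C\|f\|_*$, and $|\mathcal I|\le s/\gamma\le2\mu/\gamma$.

In case (b), write $Kz_i=z_i'+e_ia_i^T$ and $Ke_i=e_i'+\omega_ie_i$, with $z_i'$ and $e_i'$ orthogonal to $e_i$. Both $|a_i|$ and $|e_i'|$ are at most $\sqrt{\omega_i}$. Then $\partial_{A,K}f(Y_i)=h_{i,2}+h_{i,1}+h_{i,0}$, where
$$\begin{aligned}h_{i,2}&=\langle\nabla_Zf,AGz_i'\rangle,\\ h_{i,1}&=\langle\nabla_Zf,A\varepsilon_ia_i^T\rangle+\langle\nabla_\varepsilon f,AGe_i'\rangle,\\ h_{i,0}&=\omega_i\langle\nabla_\varepsilon f,A\varepsilon_i\rangle .\end{aligned}$$
The first is even in $\varepsilon_i$ and integrates to zero over $\varepsilon_i$. The second is odd in $\varepsilon_i$. So Lemma 8 applies to $h_{i,j}$ with exponent $j$.

By Hölder's inequality, $\|\nabla^jh_{i,j}\|_{L^2}\le C\omega_i^{1-j/2}\|f\|_*$. The three sums therefore have second moments at most $C\|f\|_*^2$ times $s^2$, $s\mu$ and $\mu^2$ respectively. Since $s\le2\mu$, (9) follows. It gives the bound on $\mathbb EJ_K$.

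Next let $f$ be an admissible polynomial, and put $F=\sum_i\partial_{I,K}f(Y_i)$. We claim that
$$\mathbb E\big(F-\mathbb E[F\mid GK]\big)^2\le C_f\sqrt\eta\,\mu^2.\tag{10}$$
By linearity we may take $f(Y_i)$ to be the Wick product of variables $(Gv_t)_{a_t}$, $1\le t\le q$. Here each $v_t$ is a column of $V_i$, in the same position for all $i$, and $v_1=v_2=e_i$.

Applying $\partial_{I,K}$ produces Wick products of two kinds. In the first, one $v_t$ is replaced by $Kv_t$. In the second, two factors with $a_t=a_{t'}$ are replaced by the scalar $\langle v_t,Kv_{t'}\rangle$. Split every remaining $v_t$ as $Kv_t+K^\perp v_t$. Subtracting the conditional mean removes exactly the products with no factor $K^\perp v_t$.

A bounded number of sums over $i$ remain, each following a fixed pattern. In each pattern, each of $v_1,v_2$ either appears as $K^\perp e_i$ or contributes a factor at most $\sqrt{\omega_i}$ to the norm. The second moment of a sum of Wick products is at most $q!$ times the squared norm of the sum of their unsymmetrized tensors. With $w_{il}^\perp=\langle K^\perp e_i,K^\perp e_l\rangle$, it is therefore at most a constant times one of
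$$\sum_{i,l}(w^\perp_{il})^2,\qquad\sum_{i,l}\sqrt{\omega_i\omega_l}\,|w_{il}^\perp|,\qquad\sum_{i,l}\omega_i\omega_l\|V_i^TK^\perp V_l\| .$$
By (4), the first two are at most $\eta^2\mu^2$ and $\eta\mu^2$. Let $B$ be the matrix in (5). By Cauchy–Schwarz the third is at most $\mu\|B\|$, and $\|B\|^2\le\|B\|_{\rm op}\operatorname{tr}B\le d\eta\mu^2$. This proves (10).

Finally, taking the even part in $\varepsilon$ and subtracting the mean given $Z$ is a bounded operation in $\|\cdot\|_*$, and it preserves polynomials. So admissible polynomials approximate $\ell-\mathbb E\ell$ in this norm. Choose one for which the remainder contributes at most $\zeta\mu/(2d)$ through (9), and then choose $\eta$ so that the polynomial contributes at most the same amount through (10). ■

The next proof uses an increment argument of the kind found in weak regularity lemmas [15].

**Lemma 10.** *For each $\eta\in(0,1]$ there is a nonzero nonnegative combination $K$ of $\eta$-regular projections such that $s\|K\|\le C_\eta\operatorname{tr}(KS)$, where $C_\eta=(2/\eta)(1+3d/\eta)$.*

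*Proof:* We first show that a projection satisfying (4) becomes $\eta$-regular after at most $(3d/\eta)^2$ dimensions are added to its range. While (5) fails, add a top unit eigenvector of the matrix in (5). The weights $\omega_i$ only increase, and (4) is preserved.

Let $\mu_0$ be the initial value of $\mu$. Suppose that $v_1,\dots,v_\nu$ have been added, and let $\omega_i$ be the resulting weights. Then
$$\nu\eta\mu_0\le\sum_i\omega_i\sum_{t\le\nu}|V_i^Tv_t|^2\le d\sum_i\omega_i\le d(\mu_0+\sqrt\nu\,s)\le3d\sqrt\nu\,\mu_0 .$$
Hence $\sqrt\nu\le3d/\eta$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S$, and put $\lambda_{p+1}=0$. Let $K_r$ project onto the first $r$ eigenvectors. Let $r_0\ge1$ be the first $r$ for which $K_r$ satisfies (4). Every later $K_r$ also satisfies (4), and so has a regular enlargement $K_r'$ as above. Put
$$K_*=\sum_{r\ge r_0}(\lambda_r-\lambda_{r+1})K_r,\qquad K=\sum_{r\ge r_0}(\lambda_r-\lambda_{r+1})K_r'.$$
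The eigenvalues of $K_*$ are $\min(\lambda_j,\lambda_{r_0})$. Consequently
$$\operatorname{tr}(KS)\ge\operatorname{tr}(K_*S)\ge\|K_*\|^2,\qquad\|K\|\le\|K_*\|+\frac{3d}\eta\lambda_{r_0}\le\Big(1+\frac{3d}\eta\Big)\|K_*\|.$$

Put $x=(\sum_{j\ge r_0}\lambda_j^2)^{1/2}$, so that $x\le\|K_*\|$. Minimality of $r_0$ gives $\sum_{j<r_0}\lambda_j\le x/\eta$. Therefore $s\le x/\eta+x\le2\|K_*\|/\eta$, and the three estimates combine to give the claim. ■

The last lemma uses the real rectangular form of Śniady's comparison theorem [8], [9, Thm. 1.15 and Cor. 1.16]. Let $A_1,A_2$ be real matrices of the same shape, with each ordered singular value of $A_1$ at most the corresponding one of $A_2$. Then, for $N$ standard Gaussian, the vector of singular values of $A_1+N$ is stochastically dominated by that of $A_2+N$.

**Lemma 11.** *Let $K$ be any orthogonal projection, and let $m_i\ge2$. Then $\bar D_i=\mathbb E[\partial_{I,K}\ell(Y_i)\mid GK]$ is nonnegative. For all $\beta,\omega_0>0$ there is $c=c(d,\beta,\omega_0)>0$ such that*
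$$\mathbb P(\bar D_i<c\,\omega_i)\le\beta$$
*whenever $m_i\ge3$ or $\omega_i\ge\omega_0$. If $m_i\ge3$, then $c$ does not depend on $\omega_0$.*

*Proof:* We drop the index $i$.

*Step 1: a monotone function.* For $\lambda\in[0,\infty)^{k+1}$, let $Y_\lambda$ be a $d\times(k+1)$ standard Gaussian matrix with $\sqrt{\lambda_a}$ added to entry $(a,a)$. Define
$$g(\lambda)=\sum_a\lambda_a\frac{\partial}{\partial\lambda_a}\,\mathbb E\log\det Y_\lambda^TY_\lambda .$$
Let $\rho_a$ be the $(a,a)$ entry of the projection orthogonal to all columns except column $a$. Given those columns, the squared distance from column $a$ to their span is noncentral $\chi^2_m(\lambda_a\rho_a)$. Thus
$$g(\lambda)=\sum_a\mathbb E\,q(\lambda_a\rho_a),\qquad q(x)=x\frac d{dx}\mathbb E\log\chi_m^2(x).$$

Write $\chi^2_m(x)$ as $\chi^2_{m+2\nu}$, with $\nu$ Poisson of mean $x/2$. This gives
$$q(x)=\mathbb E\frac{2\nu}{m-2+2\nu},$$
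where the fraction is $0$ at $\nu=0$. So $q$ is increasing and concave. For $m=2$, $q(x)=1-e^{-x/2}$. For $m\ge3$, Jensen's inequality gives $q'(x)\ge\mathbb E(m+2\nu)^{-2}\ge(m+x)^{-2}$.

Row $a$ of the other columns is standard Gaussian. Hence $\rho_a$ is distributed as $(1+\sum_j\xi_j^2/\sigma_j^2)^{-1}$. Here the $\xi_j$ are independent standard Gaussians, independent of the singular values $\sigma_j$ of $Y_\lambda$ with row $a$ and column $a$ deleted. By the comparison theorem, $\rho_a$ is stochastically increasing in $\lambda$. In particular $\mathbb E\rho_a\ge m/d$, its value at $\lambda=0$.

Let $\lambda\ge\lambda'$ coordinatewise. Replacing the law of $\rho_a$ at $\lambda$ by its law at $\lambda'$ can only decrease $\mathbb E\,q(\lambda_a\rho_a)$. Concavity gives $\rho\,q'(\rho x)\ge\rho\,q'(x)$ for $0\le\rho\le1$. Therefore
$$g(\lambda)-g(\lambda')\ge\frac md\sum_a\big[q(\lambda_a)-q(\lambda_a')\big].\tag{11}$$

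*Step 2: interlacing.* Put $L=V^TKV$ and $Q=I-L$. The last diagonal entry of $L$ is $\omega$. We may represent
$$T=GKV=\Gamma L^{1/2},\qquad GK^\perp V=\Gamma'Q^{1/2},$$
with $\Gamma,\Gamma'$ independent $d\times(k+1)$ standard Gaussian matrices. Then
$$\bar D=\mathbb E_{\Gamma'}\langle\nabla\ell(T+\Gamma'Q^{1/2}),T\rangle .$$

Assume for now that $Q$ is invertible, and choose $B$ upper triangular with $B^TQB=I$. Right multiplication by $B$ whitens the noise and changes $\ell$ by a constant. Put $\Theta=T^TT$. Let $\lambda$ list the eigenvalues of $B^T\Theta B$ in decreasing order. Let $\lambda'$ list those of its leading $k\times k$ block in the same way, followed by $0$.

Appending an independent centred Gaussian column multiplies a Gram determinant by an independent $\chi^2_m$ variable. So (8) gives $\bar D=g(\lambda)-g(\lambda')$. Cauchy interlacing gives $\lambda\ge\lambda'$, and (11) yields $\bar D\ge0$.

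*Step 3: a quantitative gap.* Put
$$h=\sum_a\Big[\frac{\lambda_a}{1+\lambda_a}-\frac{\lambda_a'}{1+\lambda_a'}\Big].$$
If $m\ge3$, then (11) and the bound on $q'$ give $\bar D\ge h/d^2$. If $m=2$, the function $y\mapsto q(y/(1-y))$ is continuous and strictly increasing on $[0,1]$. So any positive lower bound on $h$ gives a positive lower bound on $\bar D$, depending only on that bound and on $d$.

The number $h$ is the logarithmic derivative, at $t=1$, of $\det(Q+t\Theta)$ divided by its leading $k\times k$ minor. That ratio is the minimum of $x^T(Q+t\Theta)x$ over vectors $x$ with last coordinate $1$. Let $x$ be the minimizer at $t=1$, and $v$ the minimum. Then
$$h=x^T\Theta x/v,\qquad(Q+\Theta)x=(0,\dots,0,v)^T.$$

Choose $\kappa=\kappa(d,\beta)\ge1$ so that, with probability at least $1-\beta$, all singular values of $\Gamma$ lie in $[1/\kappa,\kappa]$. On this event $\Theta\succeq\kappa^{-2}L$, and hence $v\ge\kappa^{-2}$. Multiplying the second identity by $L^{1/2}$ gives
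$$v\sqrt\omega=\big|(Q+L\Gamma^T\Gamma)L^{1/2}x\big|\le2\kappa^2|L^{1/2}x| .$$
Therefore
$$h\ge\frac{|L^{1/2}x|^2}{\kappa^2v}\ge\frac{\omega}{4\kappa^8}.$$
Since $\omega\le1$, this proves the lemma for invertible $Q$.

For singular $Q$, replace $L$ by $tL$ and let $t\uparrow1$. The matrix $\Gamma(tL)^{1/2}+\Gamma'(I-tL)^{1/2}$ is standard Gaussian for every $t$. The integrand defining $\bar D$ thus converges almost surely, and by Lemma 7 and Hölder's inequality it is bounded in $L^{5/4}$. So $\bar D$ converges in $L^1$. The event used in Step 3 does not depend on $t$, and both conclusions pass to the limit. ■
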